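# Optimal Approximation of Large Graphs using a Sharp Densifying Regularity Lemma

Claude

*Autonomous unpublished manuscript*

## Abstract

An Intersecting Block Graph (IBG) compresses a directed graph into $K$ overlapping bipartite blocks. The densifying regularity lemma of Kouchly et al. (2025) bounds the resulting weighted cut error by $O(\sqrt{\Gamma/K})$, where $\Gamma\ge1$ is the total weight of the non-edges relative to the edges. It requires a random rank and a near-global minimizer of a non-convex loss. We show that every graph of average degree $d$ has a $K$-block IBG with error
$$O\Big(\min\Big\{\sqrt{\Gamma/K},\ \Gamma\sqrt d/K\Big\}\Big),$$
and we prove a matching lower bound against all matrices of rank $K$. For bounded average degree, this reduces the number of blocks needed for accuracy $\epsilon$ from $O(\Gamma/\epsilon^2)$ to the optimal $O(\Gamma/\epsilon)$. The new rate holds at every prescribed rank and needs no oracle. It is attained by every local minimum of a regularized loss, and by a randomized algorithm whose running time is linear in the number of edges, up to a term nearly linear in the number of nodes.

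## 1 Introduction

Message passing on a graph with $N$ nodes and $E$ edges costs $\Omega(E)$ operations per layer. One way to avoid this cost is to replace the graph, once, by a low-rank surrogate. Each later layer then has a cost proportional to $N$ times the rank, so the basic question is how large the rank must be.

The weak regularity lemma (Frieze & Kannan, 1999) answers this question for dense graphs, and Finkelshtein et al. (2024) turned it into a learning pipeline. For sparse graphs, cut error $\epsilon E$ can require rank of order $N^2/E$ even when $\epsilon$ is a constant (Alon, 2015).

Recently, Kouchly et al. (2025) avoided this obstruction by down-weighting non-edges, so that their total weight is $\Gamma$ times that of the edges. Their Theorem 4.1 draws a rank $m$ uniformly from $[K]$. With probability $1-1/R$, every rank-$m$ IBG whose weighted Frobenius loss is within a factor $1+\delta$ of the global minimum has weighted cut error at most
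$$\sqrt{2+\Gamma}\,\sqrt{\delta+R(1+\delta)/K}.\tag{1}$$
No matching lower bound is given, and no efficient method is shown to find the required minimizer.

**Our contribution.** We determine the optimal rate in the densifying regularity lemma for all $\Gamma\ge1$, and we make the lemma constructive. Let $d=E/N$.

- **A faster rate.** Once $K$ exceeds $(1+\Gamma)d$, the error decays as $1/K$ instead of $1/\sqrt K$ (Theorem 4.2). No assumption is made on the degree distribution. The Frobenius minimizers of Kouchly et al. also attain this rate (Theorem 4.3).
- **A matching lower bound.** In the worst case, no real matrix of rank $K$ improves on our bound by more than an absolute constant (Theorem 4.2). The bound is sharp simultaneously in $K$, $d$ and $\Gamma$.
- **Local optimization suffices.** After adding an explicit offset and weight decay, every approximate second-order stationary point of the loss attains the optimal rate (Theorem 4.4).
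- **Linear time.** An IBG with $\{0,1\}$ affiliations and the optimal rate can be computed in time $O(E)+N(K\log N)^{O(1)}$ (Theorem 4.5).
- **Signals.** With a fixed number of channels, the signal error is exponentially small in the number of blocks. Some dependence on the number of channels is necessary, which corrects the signal part of (1) (Proposition 4.6).

The upper bound comes from covering the edges by a few blocks that contain few non-edges, and only then running the usual energy argument. The lower bound combines Grothendieck's inequality with two nuclear-norm estimates on an expander. Appendix A discusses earlier work and the origin of the tools.

## 2 Basic definitions and notations

**Graph signals.** A directed graph on $[N]$ is given by $A=(a_{ij})\in\{0,1\}^{N\times N}$, with $0<E<N^2$ edges and average degree $d=E/N$. A signal is a matrix $X\in[-1,1]^{N\times D}$. We write $J$ for the all-ones matrix and $\mathbb 1_S$ for the indicator vector of $S$.

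**Norms.** The symbol $\langle\cdot,\cdot\rangle$ denotes the trace inner product, and $\circ$ the entrywise product. The unnormalized Frobenius, spectral and nuclear norms are $\|\cdot\|_{\rm HS}$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. We use the standard inequalities
$$|\langle M,M'\rangle|\le\|M\|_{\rm op}\|M'\|_*,\qquad \|M\|_*\le\sqrt{\operatorname{rank}M}\,\|M\|_{\rm HS}.$$
Set $M(S,T)=\mathbb 1_S^\top M\mathbb 1_T$ and $\operatorname{cut}(M)=\max_{S,T}|M(S,T)|$. Splitting sign vectors into positive and negative parts gives $\|M\|_{\infty\to1}\le4\operatorname{cut}(M)$.

## 3 Weighted graph similarity measures

Fix $\Gamma>0$, and put
$$\Lambda=1+\Gamma,\qquad \gamma=\frac{\Gamma}{1+\Gamma},\qquad e=\frac{\Gamma d}{N-d}.$$
The weight matrix $Q=(q_{ij})$ equals $1$ on edges and $e$ on non-edges. Let $\omega_{ij}=q_{ij}/E$. Under $\omega$, the edges have total mass $1$ and the non-edges have total mass $\Gamma$. Define
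$$\langle M,M'\rangle_A=\sum_{i,j}\omega_{ij}m_{ij}m'_{ij},\qquad \|M\|_A^2=\langle M,M\rangle_A .$$
Then $\|A-C\|_A^2$ is the graph term in the loss of Kouchly et al. We call it the *loss* of $C$.

**Definition 3.1** (Kouchly et al., 2025). The *densifying cut similarity* is
$$\sigma_\square(A\|C)=\frac1E\operatorname{cut}\big(Q\circ(A-C)\big)=\max_{S,T\subset[N]}\big|\langle A-C,\mathbb 1_S\mathbb 1_T^\top\rangle_A\big|.$$
For graph-signals and weights $\alpha+\beta=1$, it is $\alpha\,\sigma_\square(A\|C)+\beta\|X-P\|_\square$, where
$$\|Y\|_\square=\frac1{DN}\sum_{j=1}^D\max_{S\subset[N]}\Big|\sum_{i\in S}y_{ij}\Big|.$$

Non-edges weigh at most as much as edges exactly when $\Lambda d\le N$. Equality gives the ordinary cut norm divided by $E$.

## 4 Approximations by intersecting blocks

### 4.1 Covering a graph by intersecting blocks

A *soft affiliation model* is a set $\mathcal Q\subset\mathbb R^N$ that contains all indicator vectors. A *$K$-IBG* over $\mathcal Q$ is a pair
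$$C=\sum_{l=1}^K r_l\,u^l(v^l)^\top,\qquad P=\sum_{l=1}^K\big(u^lf_l^\top+v^lb_l^\top\big),$$
with $u^l,v^l\in\mathcal Q$, $r_l\in\mathbb R$ and $f_l,b_l\in\mathbb R^D$. It is *hard* if all $u^l,v^l$ are indicators. A hard IBG belongs to every model. We omit signals until Section 4.6.

For the unweighted Frobenius norm, a low-rank matrix need not capture any fixed share of a sparse graph. For the weighted norm, the situation is different.

**Lemma 4.1.** *For every $k\in\mathbb N$ there is a hard $k$-IBG $H_k$, with entries in $[0,1]$ and computable in time $O(N+E+k)$, such that*
$$\|A-H_k\|_A^2\le\rho_k^2:=\min\{\gamma,\ 2\Gamma d/k\}.$$

### 4.2 The sharp densifying regularity lemma

Define
$$\Psi_K=\min\left\{\sqrt{\frac\Gamma K},\ \frac{\sqrt{\Gamma(1+\Gamma)d}}{K}\right\}.$$

**Theorem 4.2.** *There is an absolute constant $c>0$ such that the following hold for all $\Gamma>0$ and $K\in\mathbb N$.*

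1. *Every directed graph $A$ of average degree $d$ has a hard $K$-IBG $C$ with*
$$\sigma_\square(A\|C)\le\min\{\gamma,\ 3\Psi_K\}.$$
2. *Let $N$ and $d$ be powers of two with $(1+\Gamma)d\le N$, and let $K\le cN$. There is a simple undirected $d$-regular graph $A$ on $N$ nodes such that every real matrix $C$ of rank at most $K$ satisfies*
$$\sigma_\square(A\|C)\ge c\min\{\gamma,\ \sqrt\gamma\,\Psi_K\}.$$

Item 1 and Lemma 4.1 are proved in Appendix B, and Item 2 in Appendix C.

If $\Gamma\ge1$, then $\gamma\ge1/2$. In the range of Item 2, and for every soft affiliation model, the worst-case error is therefore
$$\Theta\Big(\min\Big\{1,\ \sqrt{\Gamma/K},\ \Gamma\sqrt d/K\Big\}\Big).$$
Thus, for small $\epsilon$, the optimal number of blocks for accuracy $\epsilon$ is
$$\Theta\big(\min\{\Gamma/\epsilon^2,\ \Gamma\sqrt d/\epsilon\}\big),$$
as long as this number is below a small constant multiple of $N$.

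The two terms of $\Psi_K$ meet at $K=\Lambda d$. Past that point we gain a factor of order $\sqrt{K/(\Lambda d)}$ over (1), and before it (1) has the right order. For the ordinary cut norm, the meeting point is $K=N$. The fast regime is therefore created by the down-weighting of non-edges. It also occurs in practice: the full Flickr experiment of Kouchly et al. has $d\approx10$, $\Gamma=5$ and $K=750$.

### 4.3 The rate of oracle Frobenius minimizers

The estimator behind (1) is more accurate than (1) suggests. For a model $\mathcal Q$, let $\ell_m$ be the infimum of the loss over its $m$-IBGs.

**Theorem 4.3.** *Let $\mathcal Q$ be any soft affiliation model, $\delta\ge0$ and $R\ge1$. Draw $m$ uniformly from $\{K+1,\dots,2K\}$. With probability at least $1-1/R$, every $m$-IBG $C$ with $\|A-C\|_A^2\le(1+\delta)\ell_m$ satisfies*
$$\sigma_\square(A\|C)\le\min\left\{\sqrt\Gamma,\ \sqrt{\frac{2\Gamma(1+\Gamma)d}{K}}\right\}\sqrt{\delta+\frac RK}.$$

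The proof is in Appendix B. The constant factor $\sqrt{2+\Gamma}$ in (1) has become a factor that tends to zero with $K$. In particular, the error vanishes as $K$ grows even when $\delta$ is fixed.

### 4.4 Fitting intersecting blocks by local optimization

We next remove the oracle and the random rank. Let $U,V\in\mathbb R^{N\times K}$ have rows $u_i,v_j$, and set
$$\nu(U,V)=\sum_{i,j}\omega_{ij}\big(|u_i|^2+|v_j|^2\big),\qquad\lambda=\frac{\rho_K}{\sqrt{K\Lambda}}.$$
Consider the regularized loss
$$L(U,V)=\|A-H_K-UV^\top\|_A^2+\lambda\,\nu(U,V).\tag{2}$$
The penalty is weight decay with degree-dependent coefficients. By Proposition 4.2 of Kouchly et al., $L$ and its gradient cost $O(K^2N+KE)$ operations.

Call $(U,V)$ *nearly stationary* if, for every direction $(\dot U,\dot V)$, the polynomial $\phi(t)=L(U+t\dot U,V+t\dot V)$ satisfies
$$|\phi'(0)|\le\rho_K\sqrt{\lambda\,\nu(\dot U,\dot V)},\qquad \phi''(0)\ge-2\lambda\,\nu(\dot U,\dot V).\tag{3}$$
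Every local minimum is nearly stationary. Minima exist because $L$ is coercive.

**Theorem 4.4.** *For every graph, every $\Gamma>0$ and every $K$, each nearly stationary point of (2) satisfies*
$$\sigma_\square(A\|H_K+UV^\top)\le5\Psi_K.$$

The proof is in Appendix D. Condition (3) can be checked with one gradient and one smallest-eigenvalue computation. It is thus a certificate that involves no global optimum. The output is a $2K$-IBG over $\mathbb R^N$, and it can be rewritten as a $(2K+3)$-IBG over $[0,1]^N$.

### 4.5 Fitting hard blocks in linear time

**Theorem 4.5.** *Let $\Gamma\ge1$ and $1\le d\le N/2$. A randomized algorithm, given the edge list and $K$, runs in expected time $O(E)+N(K\log N)^{O(1)}$. With probability at least $0.9$, it returns a hard $K$-IBG $C$ with $\sigma_\square(A\|C)=O(\Psi_K)$.*

The proof is in Appendix E. The implied constants are absolute.

### 4.6 Adding the signal

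Blocks with $r_l=0$ do not change $C$, and blocks with $f_l=b_l=0$ do not change $P$. Hence the graph and the signal can be approximated separately.

**Proposition 4.6.**

1. *For every $b\in\mathbb N$, every graph-signal has a hard IBG with $K+\lceil(bD+1)/2\rceil$ blocks and densifying cut similarity at most $3\alpha\Psi_K+\beta2^{-b}$. Over $[0,1]^N$, the bound $3\alpha\Psi_K$ is attained with $K+\lceil(D+1)/2\rceil$ blocks.*
2. *For every $K$ there are $N$, $D$ and $X\in\{-1,1\}^{N\times D}$ such that $\|X-P\|_\square\ge1/5$ for the signal $P$ of every $K$-IBG.*

The proof is in Appendix F. Theorem 4.1 of Kouchly et al. states (1) for graph-signals with no dependence on $D$, and Item 2 shows that this cannot hold. The inner product used in their proof omits the factor $1/D$ that appears in the norm. Restoring it replaces $\sqrt\beta$ by $\sqrt{\beta D}$ in their estimate. The graph part of their theorem is unaffected.

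## 5 Conclusion

For $\Gamma\ge1$, the densifying regularity lemma has two nontrivial regimes. The error is of order $\sqrt{\Gamma/K}$ up to $K\approx\Gamma d$, and of order $\Gamma\sqrt d/K$ afterwards. Both rates are optimal, and both are reached without a global optimizer. For $\Gamma<1$, our bounds determine the dependence on $K$ and $d$, but may differ by a factor of order $\Gamma^{-1/2}$. Closing this gap remains open. Our results concern approximation quality, and we make no claim about downstream accuracy.

## A Related work

**Intersecting blocks.** The closest work is Kouchly et al. (2025), which builds on Finkelshtein et al. (2024). The IBG model, the similarity measure, the weighted loss and the sampling distribution of Appendix E are theirs. The energy increment in Appendix B goes back to Frieze & Kannan (1999) and Lovász & Szegedy (2007).

**Weak regularity for sparse graphs.** Oveis Gharan & Trevisan (2015) and Bodwin & Vempala (2022) treat the ordinary cut norm under structural assumptions. Fox et al. (2019) and Ivan & Vladu (2026) give fast deterministic algorithms for dense matrices. The latter also approximate any sparse graph by the entrywise exponential of a sum of $O(\epsilon^{-2}\log(2+N^2/E))$ cut matrices, which need not have low rank. These decompositions all use at least order $\epsilon^{-2}$ terms. The rank lower bound of Alon (2015), at constant error in the ordinary cut norm, is the predecessor of Item 2 of Theorem 4.2.

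**Weighted low-rank approximation.** Bhaskara et al. (2021) analyze greedy algorithms for weighted Frobenius error. That greedy rates improve for well-approximable targets is a standard theme (Barron et al., 2008). Without its offset, (2) has the form of the one-class collaborative filtering loss of Pan et al. (2008).

**Borrowed techniques.** The cover in Lemma 4.1 stores each row in a Bloom filter with one hash function (Bloom, 1970). Passing to a submatrix of small spectral norm through Grothendieck factorization follows Tropp (2009) and Le et al. (2017). Averaging a Hessian inequality over the rank coordinates is adapted from Mei et al. (2017).

## B Proofs of the upper bounds

For $w=\mathbb 1_S\mathbb 1_T^\top$ we have $\|w\|_A^2\le\Lambda$. Hence, for every $C$ and $t\in\mathbb R$,
$$\|A-C-tw\|_A^2\le\|A-C\|_A^2-2t\langle A-C,w\rangle_A+\Lambda t^2.\tag{4}$$
Optimizing over $w$ and $t$ shows that *one more hard block lowers the loss by at least $\sigma_\square(A\|C)^2/\Lambda$.*

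**Proof of Lemma 4.1.** If $\rho_k^2=\gamma$, take $H_k=J/\Lambda$. Its loss is $\gamma^2+\Gamma/\Lambda^2=\gamma$.

Otherwise $2\Gamma d/k<\gamma<\Gamma$, so $k>2d$. Partition $[N]$ into $k$ possibly empty sets $T_1,\dots,T_k$ of size at most $\lceil N/k\rceil$. Put
$$S_l=\{i: a_{ij}=1\text{ for some }j\in T_l\},\qquad H_k=\sum_{l=1}^k\mathbb 1_{S_l}\mathbb 1_{T_l}^\top.$$
One pass over the edges finds the sets $S_l$. The matrix $H_k$ is $\{0,1\}$-valued and equals $1$ on every edge. If $k\ge N$, then $H_k=A$.

If $k<N$, then $d<N/2$, so $e\le2\Gamma d/N$. Each non-edge on which $H_k$ equals $1$ shares its row and its column set $T_l$ with an edge. Each edge accounts for at most $\lceil N/k\rceil-1\le N/k$ such non-edges. Therefore
$$\|A-H_k\|_A^2\le\frac eE\cdot\frac{EN}k\le\frac{2\Gamma d}k.\qquad\blacksquare$$

For $k=\lceil K/2\rceil$, we record that
$$\Lambda\rho_k^2\le\min\{\Gamma,\ 4\Gamma\Lambda d/K\}\le4K\Psi_K^2.\tag{5}$$

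**Proof of Theorem 4.2, Item 1.** For $C=J/\Lambda$, the edges of any rectangle contribute a number in $[0,\gamma]$, and its non-edges contribute a number in $[-\gamma,0]$. So the error $\gamma$ is attainable with one block.

Now start from $C_0=H_{\lceil K/2\rceil}$. Obtain $C_{t+1}$ from $C_t$ by adding a hard block that lowers the loss by at least $\sigma_\square(A\|C_t)^2/\Lambda$. The loss is nonnegative, so (5) gives
$$\sum_{t=0}^{\lfloor K/2\rfloor}\sigma_\square(A\|C_t)^2\le4K\Psi_K^2.$$
The sum has at least $K/2$ terms, and each $C_t$ in it has at most $K$ blocks. One of them has error at most $\sqrt8\,\Psi_K$. $\blacksquare$

**Proof of Theorem 4.3.** The sequence $\ell_m$ is nonnegative and nonincreasing, and $\ell_K\le\rho_K^2$ by Lemma 4.1. By telescoping, $\mathbb E(\ell_m-\ell_{m+1})\le\rho_K^2/K$. Markov's inequality gives $\ell_m-\ell_{m+1}\le R\rho_K^2/K$ with probability at least $1-1/R$.

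Adding a hard block to $C$ gives an $(m+1)$-IBG over $\mathcal Q$. On the above event,
$$\frac{\sigma_\square(A\|C)^2}{\Lambda}\le\|A-C\|_A^2-\ell_{m+1}\le\delta\ell_m+(\ell_m-\ell_{m+1})\le\rho_K^2\Big(\delta+\frac RK\Big).$$
Finally, $\Lambda\rho_K^2=\min\{\Gamma,2\Gamma\Lambda d/K\}$. $\blacksquare$

## C Proof of the lower bound

We use two published results.

**Fact C.1** (Grothendieck factorization; see Pisier, 2012, or Tropp, 2009). *For every real matrix $M$ there are probability vectors $p,p'$ such that, for all $x,y$,*
$$|x^\top My|\le2\|M\|_{\infty\to1}\Big(\sum_ip_ix_i^2\Big)^{1/2}\Big(\sum_jp'_jy_j^2\Big)^{1/2}.$$

**Fact C.2** (Broder et al., 1999; Cook et al., 2018; Tikhomirov & Youssef, 2019). *There is an absolute $\kappa\ge1$ such that, for all even $n$ and all integers $1\le d\le n/2$, some simple undirected $d$-regular graph on $n$ nodes satisfies*
$$\big\|A-\tfrac dnJ\big\|_{\rm op}\le\kappa\sqrt d.$$

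The cited papers show this for a random regular graph when $n$ is large. For bounded $n$ or bounded $d$, it follows from $\|A-\frac dnJ\|_{\rm op}\le d$.

### C.1 Expanders

**Lemma C.3.** *Let $A$ be as in Fact C.2, with $\Lambda d\le n$, and let $K\le n/(64\kappa^2)$. Every $C$ of rank at most $K$ satisfies*
$$\sigma_\square(A\|C)\ge\frac1{5120\kappa^2}\min\Big\{\frac\gamma{\sqrt d},\ \frac{\Gamma\sqrt d}K\Big\}.$$

**Proof.** Write
$$\epsilon=\sigma_\square(A\|C),\qquad M=Q\circ(A-C),\qquad\mu=\min\{\gamma,\Gamma d/K\}.$$
Since $\Lambda d\le n$, we have $\Gamma d/n\le e\le1$. In particular, $q_{ij}\ge\Gamma d/n$ for all $i,j$.

*Step 1: a submatrix of small spectral norm.* We have $\|M\|_{\infty\to1}\le4\epsilon nd$. Take $p,p'$ from Fact C.1, and let
$$S=\{i:p_i\le8/n\},\qquad T=\{j:p'_j\le8/n\}.$$
Each set omits at most $n/8$ nodes, so $S\times T$ contains at least $\frac34nd$ edges.

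For a matrix $Y$, let $\bar Y$ agree with $Y$ on $S\times T$ and vanish elsewhere. This operation increases neither the rank nor the spectral norm. Fact C.1 gives
$$\|\bar M\|_{\rm op}\le2\cdot4\epsilon nd\cdot\frac8n=64\epsilon d.\tag{6}$$

*Step 2: nuclear norms.* Let $W=\bar A-\bar C$, and define $z\ge0$ by
$$\sum_{i,j}q_{ij}w_{ij}^2=nd\,\mu z^2.$$
The lower bound on $q_{ij}$ gives $\|W\|_{\rm HS}^2\le n^2\mu z^2/\Gamma\le n^2dz^2/K$. Also $\|\bar A\|_{\rm HS}\le\sqrt{nd}$. Consequently,
$$\|\bar A\|_*\le n\sqrt d,\qquad\|\bar C\|_*\le\sqrt K\big(\|\bar A\|_{\rm HS}+\|W\|_{\rm HS}\big)\le n\sqrt d\Big(\frac1{8\kappa}+z\Big).\tag{7}$$

*Step 3: the loss cannot be small.* Let $Z=A-\frac dnJ$. Since $d\le n/2$,
$$\langle\bar Z,\bar A\rangle\ge\Big(1-\frac dn\Big)\frac34nd\ge\frac38nd.$$
Summing separately over edges and non-edges,
$$\sum_{i,j}\frac{Z_{ij}^2}{q_{ij}}\le nd+\frac{d^2}{n^2}\cdot\frac{n(n-d)}e\le nd\Big(1+\frac1\Gamma\Big)=\frac{nd}\gamma.$$
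By Cauchy–Schwarz and $\mu\le\gamma$, it follows that $\langle\bar Z,W\rangle\le nd\,z$. By (7),
$$\langle\bar Z,\bar C\rangle\le\kappa\sqrt d\,\|\bar C\|_*\le nd\Big(\frac18+\kappa z\Big).$$
Since $\bar A=W+\bar C$, these three bounds give $\frac38\le\frac18+(1+\kappa)z$. Hence
$$z\ge\frac1{8\kappa}.\tag{8}$$

*Step 4: the cut error controls the loss.* We have $\bar M=Q\circ W$. By (6) and (7),
$$nd\,\mu z^2=\langle\bar M,W\rangle\le64\epsilon d\,\big(\|\bar A\|_*+\|\bar C\|_*\big)\le64\epsilon d\cdot n\sqrt d\Big(\frac98+z\Big).$$
The function $z^2/(\frac98+z)$ is increasing for $z\ge0$. By (8), it is at least $1/(80\kappa^2)$. Thus $\epsilon\ge\mu/(5120\kappa^2\sqrt d)$. $\blacksquare$

### C.2 Blow-ups

When $d$ is large, we blow up an expander of smaller degree.

**Proof of Theorem 4.2, Item 2.** Assume $K\le N/(64\kappa^2)$. Let $d_1\ge1$ be the least power of two with $\Lambda d_1\ge64\kappa^2K$, so that
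$$K/\Lambda\le d_1\le\max\{1,\ 128\kappa^2K/\Lambda\}.\tag{9}$$
Set $d_0=\min\{d,d_1\}$, $t=d/d_0$ and $n=N/t$.

The ratio $n/d_0=N/d$ is a power of two and is at least $\Lambda>1$. So $n$ is even, $d_0\le n/2$ and $\Lambda d_0\le n$. Moreover $n\ge64\kappa^2K$. Indeed, either $d_0=d$ and $n=N$, or $d_0=d_1$ and $n\ge\Lambda d_1$.

Take $A_0$ from Fact C.2 with parameters $n,d_0$. Let $A=A_0\otimes J_t$, where $J_t$ is the $t\times t$ all-ones matrix. This is a simple undirected $d$-regular graph on $N$ nodes. It has the same density as $A_0$, hence the same non-edge weight $e$, and it has $t^2$ times as many edges.

Given $C$ of rank at most $K$, let $C_0$ be its $n\times n$ matrix of block averages. It is obtained by multiplying $C$ on the left and on the right, so its rank is at most $K$. Both $A$ and $Q$ are constant on blocks. Testing only unions of blocks therefore gives
$$\sigma_\square(A\|C)\ge\sigma_\square(A_0\|C_0).$$

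Lemma C.3 applies to $A_0$. Note that $\sqrt\gamma\,\Psi_K=\min\{\Gamma/\sqrt{\Lambda K},\ \Gamma\sqrt d/K\}$. By (9),
$$\frac\gamma{\sqrt{d_0}}\ge\min\Big\{\gamma,\ \frac\Gamma{12\kappa\sqrt{\Lambda K}}\Big\},\qquad\frac{\Gamma\sqrt{d_0}}K\ge\sqrt\gamma\,\Psi_K.$$
The claim follows with $c=1/(61440\kappa^3)$. $\blacksquare$

## D Nearly stationary points

**Proof of Theorem 4.4.** Write
$$\rho=\rho_K,\qquad \nu_0=\nu(U,V),\qquad W=A-H_K,\qquad Y=W-UV^\top.$$
By Lemma 4.1, $\|W\|_A\le\rho$.

*First order.* In the direction $(U,V)$, we have $\phi'(0)=-4\langle Y,UV^\top\rangle_A+2\lambda\nu_0$. Also,
$$\langle Y,UV^\top\rangle_A=\langle Y,W\rangle_A-\|Y\|_A^2\le\rho^2/4.$$
By (3), $2\lambda\nu_0\le\rho^2+\rho\sqrt{\lambda\nu_0}$. This implies $\lambda\nu_0\le\rho^2$.

*Second order.* Fix $x,y\in[-1,1]^N$ and $l\in[K]$. Let $\dot U$ and $\dot V$ have $x$ and $y$ as their $l$-th columns, and zeros elsewhere. Then $\nu(\dot U,\dot V)\le2\Lambda$ and
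$$(U+t\dot U)(V+t\dot V)^\top=UV^\top+tG_l+t^2xy^\top,\qquad(G_l)_{ij}=x_iv_{jl}+u_{il}y_j.$$
The coefficient of $t^2$ in $\phi$ is
$$\tfrac12\phi''(0)=\|G_l\|_A^2-2\langle Y,xy^\top\rangle_A+\lambda\,\nu(\dot U,\dot V).$$
Condition (3) therefore gives
$$2\langle Y,xy^\top\rangle_A\le\|G_l\|_A^2+4\lambda\Lambda.$$
Since $(G_l)_{ij}^2\le2(u_{il}^2+v_{jl}^2)$, we have $\sum_l\|G_l\|_A^2\le2\nu_0$. Averaging over $l$,
$$\langle Y,xy^\top\rangle_A\le\frac{\nu_0}K+2\lambda\Lambda\le\frac{\rho^2}{\lambda K}+2\lambda\Lambda=3\rho\sqrt{\frac\Lambda K}\le3\sqrt2\,\Psi_K.$$
Taking $x=\pm\mathbb 1_S$ and $y=\mathbb 1_T$ completes the proof. $\blacksquare$

**Affiliations in $[0,1]^N$.** Every real vector is a linear combination of the all-ones vector $\mathbf 1$ and a vector in $[0,1]^N$. Expanding the columns of $U$ and $V$ in this way writes $UV^\top$ as $K$ blocks over $[0,1]^N$ plus a matrix $x\mathbf 1^\top+\mathbf 1y^\top$. Expanding $x$ and $y$ likewise represents the last matrix with three blocks.

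## E The linear-time algorithm

We use the Alon–Naor cut-norm algorithm in its near-linear implementation. This is due to Jeronimo et al. (2021), building on Arora & Kale (2007) and Lee & Padmanabhan (2020). The statement below is a weak form of the one in Srivastava & Tulsiani (2025, Section 3.1).

**Fact E.1.** *There are an absolute $c_*\in(0,1]$ and a randomized algorithm with the following property. Given $\theta\in(0,1)$ and $M\in\mathbb R^{N\times N}$ with at most $s$ nonzero entries, it returns sets $S,T$ in time $(s+N)(\theta^{-1}\log N)^{O(1)}$. If $\operatorname{cut}(M)\ge\theta\sum_{i,j}|m_{ij}|$, then $|M(S,T)|\ge c_*\operatorname{cut}(M)$ with probability at least $2/3$.*

**Proof of Theorem 4.5.** Let $\tau=3\Psi_K$. If $\tau\ge1$, return $C=0$, whose error is $1$. Assume $\tau<1$. Since $d\ge1$, we have $\Psi_K\ge\min\{\sqrt{\Gamma/K},\Gamma/K\}$. This forces $\Gamma<K$, and then $\tau\ge3/K$. Put
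$$h=K+1,\qquad\theta=\frac{2\tau}{\Lambda h},\qquad s=\Big\lceil\frac{2\Lambda^2h^2}{\tau^2}\big(N\ln4+\ln(40K)\big)\Big\rceil.$$
Then $\theta^{-1}\le K^{O(1)}$ and $s\le NK^{O(1)}$.

Initialize $C=H_{\lceil K/2\rceil}$, and perform at most $\lfloor4K/9\rfloor+1$ rounds of the following steps.

1. Draw $s$ independent pairs from the distribution $\omega/\Lambda$. Starting from $\widehat M=0$, add $\Lambda(a_{ij}-c_{ij})/s$ to entry $(i,j)$ each time that pair is drawn.
2. Run Fact E.1 on $(\widehat M,\theta)$ independently $O(\log(2K))$ times. Keep the sets $S,T$ with the largest $|\widehat M(S,T)|$.
3. If $|\widehat M(S,T)|<2\tau$, return $C$. Otherwise add the block $\operatorname{sign}(\widehat M(S,T))\,(\tau/\Lambda)\,\mathbb 1_S\mathbb 1_T^\top$ to $C$.

If no round returns, output $0$.

*Good events.* In every round, $|a_{ij}-c_{ij}|\le h$ for all $i,j$, so the absolute values of the entries of $\widehat M$ sum to at most $\Lambda h$. Conditionally on the past, $\widehat M$ has mean $M=\omega\circ(A-C)$. Hoeffding's inequality and a union bound over $4^N$ rectangles give
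$$\Pr\big[\operatorname{cut}(\widehat M-M)>\tau\big]\le2\cdot4^N\exp\Big(-\frac{s\tau^2}{2\Lambda^2h^2}\Big)\le\frac1{20K}.$$
If $\operatorname{cut}(\widehat M)\ge2\tau$, the hypothesis of Fact E.1 holds, and the repetitions reduce its failure probability to $1/(20K)$. There are at most $K$ rounds. With probability at least $0.9$, neither failure ever occurs. Assume this from now on.

*Number of blocks.* When a block is added, $M(S,T)$ has the same sign as $\widehat M(S,T)$ and absolute value at least $\tau$. By (4), the loss drops by at least $\tau^2/\Lambda$. By (5), the number of added blocks is at most $4K\Psi_K^2/\tau^2=4K/9$. Hence some round returns, and its output has at most $\lceil K/2\rceil+\lfloor4K/9\rfloor\le K$ blocks.

*Error.* In the returning round, $\operatorname{cut}(\widehat M)<2\tau/c_*$. Thus
$$\sigma_\square(A\|C)=\operatorname{cut}(M)\le(1+2/c_*)\tau=O(\Psi_K).$$

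*Time.* Building $H_{\lceil K/2\rceil}$, an $N\times K$ array for each side of the affiliations, and a hash table of edges takes expected time $O(E+NK)$. A draw from $\omega/\Lambda$ is a uniform edge with probability $1/\Lambda$, and a uniform non-edge otherwise. At least half of all pairs are non-edges, so rejection sampling takes constant expected time. Evaluating an entry of $C$ costs $O(K)$. All rounds together take expected time $N(K\log N)^{O(1)}$. $\blacksquare$

## F Approximating the signal

**Proof of Proposition 4.6.** *Item 1.* Divide $[-1,1]$ into $2^b$ equal intervals, and round each entry of $X$ to the midpoint of its interval. The entrywise error is at most $2^{-b}$, and so is the signal cut error. Each midpoint has the form
$$-1+2^{-b}+\sum_{t=1}^b2^{1-t}\xi_t,\qquad\xi_t\in\{0,1\}.$$
The rounded columns therefore lie in the span of $\mathbf 1$ and $bD$ indicator vectors. Each block supplies two affiliation vectors, so $\lceil(bD+1)/2\rceil$ blocks with $r_l=0$ represent the rounded signal. Over $[0,1]^N$, the vectors $\mathbf 1$ and $(\mathbf 1+X_{:,j})/2$, for $j\in[D]$, represent $X$ exactly. In both cases, append these blocks to the IBG of Theorem 4.2.

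*Item 2.* Let $D=2^N$, and let the columns of $X$ be all the sign vectors. The columns of $P$ lie in a subspace $F$ of dimension at most $2K$. For $p\in F$, define $s(p)_i=1$ if $p_i>0$, and $s(p)_i=-1$ otherwise. These sign patterns form a class of VC dimension at most $2K$. By the Sauer–Shelah lemma, there are at most $(N+1)^{2K}$ of them.

For a sign vector $x$, we have $|x_i-p_i|\ge1$ whenever $x_i\ne s(p)_i$. Hence
$$\max_S\Big|\sum_{i\in S}(x_i-p_i)\Big|\ge\frac12\|x-p\|_1\ge\frac14\Big(N-\max_{p'\in F}x^\top s(p')\Big).$$
For uniformly random $x$, the sub-Gaussian maximal inequality bounds the expectation of the last maximum by $\sqrt{4KN\ln(N+1)}$. Averaging over the columns of $X$ gives
$$\|X-P\|_\square\ge\frac14\left(1-\sqrt{\frac{4K\ln(N+1)}N}\right),$$
which exceeds $1/5$ for large $N$. $\blacksquare$
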